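# Network Non-Neutrality with Several Content Providers: The Limits of Leverage Under a Subscription Revenue Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lotfi, Kesidis and Sarkar showed that a content provider (CP) can cap the payoff of a non-neutral Internet Service Provider (ISP) by setting ISP-specific subscription fees. They remarked that their results extend to a continuum of non-competing CPs. We determine how far this leverage extends when strategies are pure and all CPs face the same fee per unit of content. In their model with $K$ CPs, the neutral ISP keeps at most a fraction $1/(2K+2)$ of the users, and this is tight. With a continuum of CPs she keeps none.

We then let CPs refuse the fee, and give all users the same large content valuation $v^*$. With uniformly distributed tastes for ISPs, the non-neutral ISP's equilibrium payoffs stay bounded as $v^*$ grows if and only if one CP owns more than half of the content. With logistic tastes they are bounded for one CP, but any fixed split among two or more CPs makes them at least of order $\sqrt{v^*}$ in every equilibrium.

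## 1. Introduction

One argument against net-neutrality regulation is that CPs can defend themselves. If an ISP charges a CP for access to users, the CP can offer a discount to the customers of a rival ISP.

Lotfi, Kesidis and Sarkar [1] call this the *leverage* of the CP. Their market has one CP, a neutral ISP and a non-neutral ISP on a Hotelling line with transport cost $t$. However high the fee and however valuable the content, the non-neutral ISP gets at most $3/4$ of the users and earns at most $9t/8$. They state without proof that their results generalize to a continuum of independent, non-competing CPs.

The follow-up papers [2] keep a single strategic CP, now funded by advertising. Gans [3] and Gans and Katz [4] ask which neutrality rules have real effects when CPs charge users directly. The choice of platforms by a large CP is studied in [5, 6]. At the other extreme, the competitive bottleneck literature [7, 8, 9] shows that platforms can extract surplus from atomistic sellers. Exclusion that exploits uncoordinated trading partners is known from [10, 11]. So the idea that fragmentation weakens CPs is not new. To our knowledge, these works do not determine how much concentration the leverage requires.

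In this paper we divide the content among $K$ CPs, the largest of which owns a share $\alpha$. All CPs face the same unit fee, and equilibria are in pure strategies. We prove three results.

1. In the model of [1], the largest equilibrium share of the neutral ISP is exactly $1/(2K+2)$. It is zero for a continuum of CPs, so the leverage result does not generalize as stated.
2. Suppose that CPs may refuse the fee and that all users have the same large content valuation $v^*$. The neutral ISP keeps users in every equilibrium exactly when $\alpha>2/3$. The payoff of the non-neutral ISP has a cap independent of $v^*$ exactly when $\alpha>1/2$. Otherwise she can earn $v^*-3t$ in equilibrium.
3. In the same setting with logistic tastes of scale $t$, one CP holds the non-neutral ISP below $11t$. If any fixed positive fraction of the content passes to a second CP, this ISP earns at least $(2-o(1))\sqrt{tv^*}$ in *every* equilibrium as $v^*\to\infty$. We also find her largest equilibrium payoff asymptotically for every split, for a class of tastes that includes the logistic and normal distributions.

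Section 2 gives the model, Section 3 solves it by backward induction, and Section 4 discusses the results. The theorems are proved in the Appendix.

## 2. Market Model

### The ISPs

ISP N is neutral and ISP NN is non-neutral. They charge connection fees $p_N,p_{NN}\in\mathbb R$ and have cost $c$ per connection. ISP NN also asks every CP for a fee $\tilde p\ge0$ per subscriber and per unit of content.

### The CPs

One unit of content is divided among $K$ CPs in shares $\alpha=\alpha_1\ge\dots\ge\alpha_K>0$. Utility is additive over content, so the CPs do not compete. CP $k$ charges users of the two ISPs $q^k_N$ and $q^k_{NN}$ per unit, and $\Delta q^k=q^k_{NN}-q^k_N$. A CP who refuses the fee is blocked by ISP NN and sells only through ISP N.

### The End-Users

There is a unit mass of users. A user of type $\theta$ values a connection to N by $\theta$ more than a connection to NN. We consider three markets.

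| Market | Tastes for ISPs | Value of a unit of content | Refusal |
|---|---|---|---|
| A | $\theta=t(1-2x)$, $x$ uniform on $[0,1]$ | $v^*-t\min\{x,1-x\}$ | no |
| B | as in A | $v^*>0$ | yes |
| C | density $\varphi$ on $\mathbb R$ | $v^*>0$ | yes |

Market A with $K=1$ is the game solved in [1], restricted to $\tilde p\ge0$. In Market C, the density $\varphi$ is positive, even, log-concave and continuously differentiable. We write $S$ for its survival function.

### Payoffs

Let $s$ be the fraction of users who join ISP N, and put
$$f_k=\alpha_k\tilde p,\qquad w_k=\alpha_kv^*.$$
The margins of the ISPs are $m_N=p_N-c$ and $m_{NN}=p_{NN}-c+\sum_{k\text{ accepts}}f_k$. Their payoffs are $\pi_N=m_Ns$ and $\pi_{NN}=m_{NN}(1-s)$.

CP $k$ earns $\alpha_k[q^k_Ns+(q^k_{NN}-\tilde p)(1-s)]$ if she accepts, and $\alpha_kq_N^ks$ if she refuses.

### Assumptions about the Market

As in [1], every user joins one ISP, and demand is computed with users subscribing to all available content. Each CP must price so that they are willing to do so at the resulting shares. In Market A this gives the constraints of [1]:
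$$q^k_N\le v^*-t\min\{s,\tfrac12\},\qquad q^k_{NN}\le v^*-t\min\{1-s,\tfrac12\}.\tag{1}$$

In Markets B and C it gives $q^k_N,q^k_{NN}\le v^*$, which costs a CP nothing. A higher price on NN has the same effect as refusal. A higher price on N gives users the same surplus as the price $v^*$ and earns nothing.

ISPs do not choose negative margins.

### Timing

1. ISP NN sets $\tilde p$.
2. The CPs simultaneously accept or refuse (where allowed) and set their subscription fees.
3. The ISPs simultaneously set their connection fees.
4. Users choose an ISP.

SPE means sub-game perfect equilibrium in pure strategies.

## 3. The Sub-Game Perfect Equilibrium

### Stage 4: End-users decide

Define the advantage that CP $k$ gives to ISP NN by
$$z_k=\begin{cases}\alpha_k(\tilde p-\Delta q^k)&\text{if she accepts,}\\ -\alpha_k(v^*-q^k_N)&\text{if she refuses.}\end{cases}$$
Put $Z=\sum_kz_k$ and $Y_k=Z-z_k$. A user joins N when $\theta>Z+m_N-m_{NN}$.

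### Stage 3: ISPs set $p_N$ and $p_{NN}$

This is a standard duopoly in which NN has advantage $Z$. Write $\sigma(Z)$ for the equilibrium share of N and $\Pi(Z)$ for the equilibrium payoff of NN.

In Markets A and B, for $|Z|\le3t$, the first-order conditions give $m_N=t-Z/3$ and $m_{NN}=t+Z/3$. Hence
$$\sigma(Z)=\frac12-\frac Z{6t},\qquad \Pi(Z)=\frac{(3t+Z)^2}{18t}.$$
For $Z\ge3t$, ISP NN takes the whole market at the limit price, so $\sigma=0$ and $\Pi=Z-t$. For $Z\le-3t$, we have $\sigma=1$ and $\Pi=0$.

In Market C, each payoff is log-concave in the ISP's own margin, so the first-order conditions characterize equilibrium (cf. [12]). At the indifferent type $\theta$ they read $m_N=S/\varphi$ and $m_{NN}=(1-S)/\varphi$. Thus
$$Z=\theta+\frac{1-2S(\theta)}{\varphi(\theta)},\qquad\sigma(Z)=S(\theta),\qquad\Pi(Z)=\frac{(1-S(\theta))^2}{\varphi(\theta)}.\tag{2}$$
Since $dZ/d\theta=3-(1-2S)\varphi'/\varphi^2\ge3$, there is exactly one equilibrium for each $Z$.

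In all three markets, $\sigma(-Z)=1-\sigma(Z)$, the function $\Pi$ is strictly increasing where it is positive, and $\Pi(Z)/Z\to1$ as $Z\to\infty$. In Market C the last fact follows from $\theta\varphi(\theta)\to0$.

### Stage 2: The CPs set their subscription fees

Market A is treated in Appendix A. In Markets B and C, define the *loss* of CP $k$ as $w_k$ minus her payoff, and fix $Y=Y_k$.

Suppose she accepts and chooses $z_k=z$. Her loss is $f_k+b-z\sigma(Y+z)$, where $b=\alpha_k(v^*-q^k_{NN})$. The two price constraints say that $b\ge\max\{0,z-f_k\}$, and she chooses equality. If she refuses, she chooses a discount $\delta=-z_k\ge0$. Her losses are therefore
$$\begin{aligned}\text{accepting with }z:&\quad\max\{f_k,z\}-z\,\sigma(Y+z),\\ \text{refusing with }\delta:&\quad\delta+(w_k-\delta)\,\sigma(\delta-Y).\end{aligned}\tag{3}$$
A *best acceptance* minimizes the first line, and a *best refusal* minimizes the second. A best refusal can be found in $[0,w_k]$.

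**Lemma 1.** *In Markets B and C, for every $Y$:*

1. *Every action loses at least $\min\{f_k,w_k\}(1-\sigma(Z))$. A refusal loses at least $\min\{\delta,w_k\}$.*
2. *A best acceptance loses at most $f_k$ and can be found in $[0,f_k]$. In Market C, every best acceptance lies there.*
3. *A best response with $\sigma(Z)<1$ has $z_k\le\min\{f_k,w_k\}$.*

*Proof.* An acceptance loses at least $\max\{f_k,z\}(1-\sigma(Z))$, and a refusal loses $\delta\sigma(Z)+w_k(1-\sigma(Z))$. This gives part 1.

For $z\le0$, accepting loses $f_k+|z|\sigma(Y+z)$. For $z\ge f_k$ it loses $z(1-\sigma(Y+z))$, which is nondecreasing in $z$, and strictly increasing where $\sigma<1$. This gives part 2 and the bound $z_k\le f_k$ in part 3.

Finally, accepting with $z>w_k$ and $\sigma(Z)<1$ loses more than $w_k(1-\sigma(Y))$, which is the loss from refusing with $\delta=0$. ∎

### Stage 1: The non-neutral ISP sets $\tilde p$

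We begin with the market of [1]. In its continuum version, every CP takes $Z$ as given.

**Theorem 1 (Market A).** *For any $K$ and any shares, every SPE satisfies*
$$s\le\frac1{2K+2},\qquad\pi_{NN}\ge2t\Big(1-\frac1{2K+2}\Big)^2,$$
*and some SPE attains both bounds. With a continuum of CPs, an SPE exists and every SPE has $s=0$.*

For $K=1$ these are the values $1/4$ and $9t/8$ of [1].

Next we allow refusal. For $\alpha>2/3$, let $\nu$ be the unique root in $(0,1/4]$ of
$$(2\alpha-1)(1-4\nu)=(1-\alpha)(1+2\nu^2).$$

**Theorem 2 (Market B).** *Suppose $\alpha_Kv^*\ge12t$. Then an SPE exists, and the following hold.*

- *(a) If $\alpha>2/3$, every SPE has $s\ge\nu$ and $\pi_{NN}\le2t(1-\nu)^2$. Some SPE attains both bounds if $K=1$ or $(1-4\nu)\alpha_2\le2\nu(1-\alpha)$.*
- *(b) If $1/2<\alpha\le2/3$, every SPE has $\pi_{NN}\le\frac{3t}{2\alpha-1}-t$. For all large $v^*$, some SPE attains this bound and has $s=0$.*
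- *(c) If $\alpha\le1/2$, some SPE has $s=0$ and $\pi_{NN}=v^*-3t$. Every SPE has $\pi_{NN}\le v^*-t$.*

For Market C, let $\eta(Z)=-Z\sigma'(Z)/\sigma(Z)$ be the elasticity of the neutral ISP's share. We use the condition
$$\eta(Z)<2\ \text{ for all }Z>0,\qquad\lim_{Z\to\infty}\eta(Z)=1.\tag{E}$$
Let $R$ be the unique solution of $R=v^*\sigma(R)$. As $v^*\to\infty$, we have $R\to\infty$ and $R/v^*\to0$.

**Theorem 3 (Market C).** *Assume (E), and fix $K\ge2$ and the shares. An SPE exists for all large $v^*$. Let $\underline\pi$ and $\overline\pi$ be the infimum and supremum of $\pi_{NN}$ over all SPEs. As $v^*\to\infty$:*

- *(a) $\underline\pi\ge(2/\sqrt\alpha-o(1))R$. For equal shares, $\underline\pi\sim2\sqrt K\,R$.*
- *(b) If $\alpha>1/2$, then $\overline\pi\sim\dfrac{2\sqrt\alpha}{2\alpha-1}R$.*
- *(c) If $\alpha\le1/2$, then $\overline\pi\sim v^*$.*

*In particular, the share of the neutral ISP tends to zero uniformly over all SPEs.*

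The next proposition supplies examples, and shows that the growth is caused by the second CP.

**Proposition 4.** *Condition (E) holds for logistic tastes $S(\theta)=1/(1+e^{\theta/t})$, where $R\sim\sqrt{tv^*}$. It also holds for normal tastes with standard deviation $t$, where $R\sim\sqrt{tv^*}\,(\ln(v^*/t))^{-1/4}$. In both cases, if $K=1$, the SPE payoffs of ISP NN are bounded independently of $v^*$. In the logistic case they are less than $11t$.*

## 4. Discussion

Leverage is a public good among CPs. A CP who discounts on ISP N pays for the discount alone, while every CP avoids the fee on the users who move. By (3), accepting CPs play a Cournot game with inverse demand $\sigma$, in which the share of the neutral ISP plays the role of the price. Theorem 1 is the resulting Cournot limit. It strengthens the conclusion of [1] that non-neutrality favors ISP NN, but it contradicts the extension of the equilibrium shares to a continuum of CPs.

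The majority threshold comes from refusal. If the other CPs pay without discounting, the largest CP can empty ISP NN with a discount of $(1-\alpha)\tilde p+3t$. Her alternative is to pay about $\alpha\tilde p$. For large fees, the discount is cheaper exactly when $\alpha>1/2$.

In the foreclosure equilibria of Theorem 2, CPs are indifferent about their prices on an ISP with no users, and other SPEs with $\pi_{NN}<2t$ also exist. Theorem 3(a) depends on neither indifference nor equilibrium selection. Under (E), at most one CP discounts when all accept, and for large fees none does. Only the threat of refusal then restrains ISP NN, and carrying it out costs an amount of order $R$.

For $\alpha$ close to 1, the constants in Theorem 3(a) and (b) are both close to 2. So with logistic tastes and large $v^*$, selling off a small part of the content raises $\pi_{NN}$ from below $11t$ to about $2\sqrt{tv^*}$ in every SPE.

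Some questions remain open. We determined the exact asymptotics of $\underline\pi$ only for equal shares, and we treated refusal only when users value content equally. Mixed strategies and CP-specific fees are also outside our results.

## Appendix

In Appendices A, B and D we choose units so that $t=1$.

### A. Proof of Theorem 1

Fix $Y=Y_k$, and put $d=\tilde p-\Delta q^k$. Then $z_k=\alpha_kd$ and $s=\sigma(Y+\alpha_kd)$. Per unit of content, CP $k$ earns $q^k_{NN}-\tilde p+ds$. For a given $d$, she raises both prices until a constraint in (1) binds, as in [1, Lemma 1]. She then earns $v^*+\min\{U_1,U_2\}$ per unit, where
$$U_1=-\tilde p-\min\{1-s,\tfrac12\}+ds,\qquad U_2=-\min\{s,\tfrac12\}-d(1-s).$$
Note that $U_1\le U_2$ if and only if $d\le\tilde p+\frac12-s$.

**Lemma 2.** *For every $\tilde p\ge0$, Stage 2 has an equilibrium with $Z\le\frac{3K}{K+1}$. If $\tilde p>\frac12+\frac3{(K+1)\alpha_K}$, every equilibrium has $Z\ge\frac{3K}{K+1}$.*

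*Proof.* By the intermediate value theorem, there is $Z\in[0,3)$ with $Z=\sum_kz_k$, where
$$z_k=\min\{\alpha_k(\tilde p+Z/6),\ 3-Z\}.\tag{4}$$
Then $Z\le K(3-Z)$, which is the required bound. Also $0\le Y_k<3$.

We check that (4) is a best response. For $d<0$ we have $s-\frac12\le|d|/6$, and therefore $U_1\le-\tilde p-\frac12$. This is the value of $\min\{U_1,U_2\}$ at $d=0$, so we may assume $d\ge0$. Then $s\le\frac12$.

On this range $U_2$ decreases, since its slope is at most $\frac16-\frac12$. The function $U_1$ increases until $\alpha_kd=(3-Y)/2$ and is nonincreasing afterwards. Since $d+s$ increases with $d$, the inequality $U_1\le U_2$ holds on an initial interval. So a best response is the largest $d$ with $\alpha_kd\le(3-Y)/2$ and $d\le\tilde p+\frac12-s$. The choice (4) satisfies both inequalities, one with equality.

Now let $\tilde p$ exceed the stated bound, and suppose an equilibrium has $Z<\frac{3K}{K+1}$. Choose $k$ with $z_k\le Z/K$. Her $d$ is less than $\tilde p-\frac12$, so $U_1<U_2$ near it. The right derivative of $U_1$ in $d$ is
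$$\begin{cases}1&\text{if }Z<-3,\\ s-z_k/6-\alpha_k/6&\text{if }-3\le Z<0,\\ (3-Z-z_k)/6&\text{if }Z\ge0.\end{cases}$$
It is positive in each case, a contradiction. ∎

*Proof of Theorem 1.* A large fee guarantees ISP NN at least $\Pi(\frac{3K}{K+1})$. So every SPE has $Z\ge\frac{3K}{K+1}$, which gives both bounds. If the CPs play (4) after every fee, a large fee is optimal and gives equality.

Now consider a continuum of CPs. If $0<s<1$, every CP sets both prices at their bounds in (1). Then $\Delta q=-Z/6$, so $Z=6\tilde p/5$. The case $s=1$ is impossible, since it gives $q_N=v^*-\frac12$ and $q_{NN}\le v^*$, and hence $Z\ge-\frac12$. Therefore the fee $\tilde p=5/2$ forces $Z\ge3$, and every SPE has $s=0$.

For existence, let every CP set $q_{NN}=v^*-\frac12$ and $\Delta q=\tilde p-\min\{6\tilde p/5,3\}$. This is an equilibrium after every fee, and $\tilde p=5/2$ is optimal against it. ∎

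### B. Proof of Theorem 2

A refusal earns $(w_k-\delta)\sigma(Y-\delta)$. The quadratic $(w_k-\delta)(3-Y+\delta)/6$ peaks at $\delta=(w_k+Y-3)/2$. This gives two facts.

- **(F1)** A refusal earns at most $\big((w_k+3-Y)^+\big)^2/24$.
- **(F2)** If $Y\ge0$, refusing with $\delta=Y+3$ loses $Y+3$. This is a best refusal when $w_k\ge Y+9$.

**Lemma 3.** *There is an SPE in which $Z<3$ after every fee.*

*Proof.* If $f_1>27/8$, let all CPs refuse, with $\delta_1=3$ and all other discounts zero. Each CP $k\ge2$ loses nothing. CP 1 loses 3, which is her best refusal by (F2). Accepting would lose at least $f_1-\max_zz\sigma(z)=f_1-3/8>3$.

If $f_1\le27/8$, let all CPs accept with $z_k=\min\{f_k,3-Z\}$. These equations have a unique solution, and $Z\in[0,3)$ is nondecreasing in $\tilde p$. Each $z_k$ equals $\min\{f_k,(3-Y_k)/2\}$, which is a best acceptance. If $z_k=f_k$, the loss is at most $f_k\le3$. Otherwise it is
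$$f_k-(3-Y_k)^2/24\le3+Y_k/4.$$
Since $w_k\ge12$, (F2) shows that refusal is no better.

Against these equilibria, the fee with $f_1=27/8$ is optimal. ∎

**Lemma 4.** *If $\alpha>1/2$, every Stage 2 equilibrium with $s<1/4$ satisfies*
$$Z\le\tilde p,\qquad(1-\alpha)\tilde p\ge3-12s,\qquad(2\alpha-1)\tilde p\le3+6s^2.$$

*Proof.* Write $Y=Y_1$. Lemma 1(3) gives $3/2<Z\le\tilde p$ and $Y\le(1-\alpha)\min\{\tilde p,v^*\}<w_1$.

If CP 1 refused, she would earn $(w_1-Y)\sigma(Z)+Z\sigma(Z)$. A larger discount that lowers $Z$ to $3/2$ increases both terms. Hence she accepts, with $z_1\le f_1$, and loses $f_1-z_1s$.

If $s=0$, then $Y\ge3$, since otherwise a small $z_1>0$ would lose less than $f_1$. If $s>0$, then $z_1\le6s$, since otherwise lowering $z_1$ would raise $z_1\sigma(Y+z_1)$. In both cases $Y\ge3-12s$ and $z_1s\le6s^2$. The first of these gives the second claim. Comparing with the refusal in (F2),
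$$\alpha\tilde p-6s^2\le Y+3\le(1-\alpha)\tilde p+3,$$
which gives the third. ∎

*Proof of Theorem 2.* Existence is Lemma 3. To prove that a bound is attained, we replace the equilibrium of Lemma 3 at a single fee. That fee becomes optimal for ISP NN, by the upper bound in case (a), and because $Z\ge3$ in cases (b) and (c).

(a) If a Stage 2 equilibrium has $s<1/4$, Lemma 4 gives $(2\alpha-1)(1-4s)\le(1-\alpha)(1+2s^2)$. So every Stage 2 equilibrium has $s\ge\nu$, and hence $\pi_{NN}\le2(1-\nu)^2$.

For equality, take $\tilde p=(3+6\nu^2)/(2\alpha-1)$, so that $(1-\alpha)\tilde p=3-12\nu$. Let all CPs accept, with $z_1=6\nu$ and $z_k=f_k$ for $k\ge2$. Then $Z=3-6\nu$. We have $f_1\ge3$, and the condition on $\alpha_2$ gives $f_k\le6\nu$ for $k\ge2$. Thus every $z_k$ equals $\min\{f_k,3-Z\}$ and is a best acceptance. CP 1 loses exactly $Y_1+3$, and the others lose at most $3/2$. By (F2), this is an equilibrium.

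(b) If $Z\ge3$, then $s=0$ and Lemma 4 gives $Z\le3/(2\alpha-1)$. The same bound is trivial if $Z<3$.

For equality, take $\tilde p=3/(2\alpha-1)$ and let all CPs accept with $z_k=f_k$. Since $\alpha\le2/3$, we have $Y_k\ge(1-\alpha)\tilde p\ge3$. So every acceptance in $[0,f_k]$ loses $f_k$. If $w_K\ge\tilde p+9$, a best refusal loses $Y_k+3\ge f_k$. Hence this is an equilibrium.

(c) The upper bound follows from Lemma 1(3). Here $K\ge2$, so $v^*\ge24$. Take $\tilde p=v^*-2$ and let all CPs accept with $z_k=f_k$. Again $Y_k\ge3$, so this is a best acceptance, and it earns $2\alpha_k$. Moreover,
$$w_k+3-Y_k=3+2\alpha_k-(1-2\alpha_k)\tilde p.$$
If $\alpha_k\le1/3$, this is negative, and by (F1) refusal earns at most zero. If $1/3<\alpha_k\le1/2$, it is at most 4, and refusal earns at most $2/3<2\alpha_k$. So this is an equilibrium, with $\pi_{NN}=\tilde p-1=v^*-3$. ∎

### C. Proof of Theorem 3

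Since $\ln\sigma(uR)-\ln\sigma(R)=-\int_1^u\eta(\lambda R)\,d\lambda/\lambda$, condition (E) gives
$$v^*\sigma(uR)/R\to1/u\quad\text{locally uniformly in }u>0.\tag{5}$$
A best refusal earns a positive amount, so it has $\delta<w_k$. By Lemma 1(1), its discount is at most its loss. Consequently $|z_k|\le f_k$ in every equilibrium.

Lemmas 5 and 6 describe best responses, and Lemma 7 constructs equilibria.

**Lemma 5.** *There is $p_0>0$, independent of $v^*$, such that:*

1. *If $Y\ge0$, a best acceptance has $z=f_k$ or $z>Y$.*
2. *If $\tilde p\ge p_0$ and $Y\ge\alpha_K\tilde p$, the best acceptance is $z=f_k$.*
3. *If $\tilde p\ge p_0$, every equilibrium in which all CPs accept has $Z=\tilde p$.*

*Proof.* A best acceptance maximizes $h(z)=z\sigma(Y+z)$ on $[0,f_k]$. For $Z=Y+z>0$,
$$h'(z)=\sigma(Z)\Big(1-\frac zZ\,\eta(Z)\Big).$$
If $Y>0$, this is positive on $[0,Y]$, because $\eta<2$. If $Y=0$, then $h(z)>h(0)$ for all $z>0$. This proves part 1.

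In part 2 we have $z/Z\le1/(1+\alpha_K)$. So it suffices to choose $p_0$ with $\eta<1+\alpha_K$ on $[\alpha_Kp_0,\infty)$.

In part 3 all $z_k$ are nonnegative, so at most one CP has $z_k>Y_k$. By part 1, all the others choose $z_j=f_j$. Part 2 then applies to the remaining CP. ∎

**Lemma 6.** *Suppose $v^*\to\infty$, $\tilde p/R\to P$ and $Y/R\to y$, with $P$ and $y$ finite. After division by $R$, the losses of CP $k$ from a best acceptance and a best refusal tend respectively to*
$$A_k=\big(\alpha_kP+\min\{y,0\}\big)^+,\qquad B_k=\min_{u>0,\ u\ge-y}\Big(y+u+\frac{\alpha_k}u\Big).$$
*Her best refusals give $Z/R\to-\max\{\sqrt{\alpha_k},-y\}$. Moreover $B_k>0$ and $B_k\ge y+2\sqrt{\alpha_k}$, with equality if $y\ge-\sqrt{\alpha_k}$.*

*Proof.* Suppose $z/R\to\zeta\ge0$. Then $z\sigma(Y+z)/R$ tends to $\zeta$ if $y+\zeta<0$, tends to $0$ if $y+\zeta>0$, and always has upper limit at most $\zeta$. Its maximum over $[0,f_k]$ therefore tends to $\min\{\alpha_kP,(-y)^+\}$. This gives $A_k$.

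By (3) and (5), refusing with $\delta=(y+u)R$ loses $(y+u+\alpha_k/u+o(1))R$. So a best refusal loses at most $(B_k+o(1))R$. It therefore has $\delta=O(R)$ and $v^*\sigma(\delta-Y)=O(R)$.

By (5) and the monotonicity of $\sigma$, the ratio $(\delta-Y)/R=-Z/R$ then stays in a compact subset of $(0,\infty)$. Each limit point $u$ satisfies $u\ge-y$, and along the corresponding subsequence the loss divided by $R$ tends to $y+u+\alpha_k/u$. Hence $u$ is the unique minimizer $\max\{\sqrt{\alpha_k},-y\}$. The remaining claims follow from the formula for $B_k$. ∎

We use two Stage 2 profiles.

- **Profile $\mathcal E$.** Every CP $k\ge2$ accepts with $z_k=f_k$. CP 1 plays a best response, and accepts if she is indifferent.
- **Profile $\mathcal F$.** All CPs refuse, with discounts $\delta_k\in[0,w_k]$ that maximize
$$\sigma\Big(-\sum_k\delta_k\Big)\prod_k\Big(1-\frac{\delta_k}{w_k}\Big).$$

This product is an ordinal potential of the kind Monderer and Shapley [13] use for Cournot games. At the maximizer, it is a positive multiple of the payoff of CP $k$ as a function of $\delta_k$. So each $\delta_k$ in $\mathcal F$ is a best refusal.

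**Lemma 7.**

1. *Fix $M>0$. For all large $v^*$ and all $\tilde p\le MR$, profile $\mathcal E$ is an equilibrium, and it has $Z<0$ if CP 1 refuses.*
2. *There is $M_0>0$ such that, for all large $v^*$ and all $\tilde p\ge M_0R$, profile $\mathcal F$ is an equilibrium. For equal shares, any $M_0>2/\sqrt\alpha$ works.*

*Proof.* For part 1, fix $k\ge2$. Her loss in $\mathcal E$ is $f_k(1-\sigma(Z))$.

Suppose CP 1 accepts. Lemma 5(1) gives $z_1\ge\min\{f_1,Y_1\}\ge f_k$. So $Y_k\ge f_k$, and $f_k$ is the best acceptance of CP $k$. For large $v^*$ we have $f_k\le w_k/2$. A refusal with $\delta\ge f_k$ then loses at least $f_k$. A refusal with $\delta<f_k$ leaves $Z>0$ and loses at least $w_k/2\ge f_k$.

Suppose CP 1 refuses. If the claim failed along a sequence $v^*\to\infty$, we could pass to a subsequence with $\tilde p/R\to P\le M$. Lemma 6, with $y=(1-\alpha)P$, gives $Z/R\to-\sqrt\alpha$. So $Z<0$ and CP $k$ loses $o(R)$, whereas her best refusal loses $(B_k+o(1))R$ with $B_k>0$.

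It remains to consider her acceptances. For $z\in[0,f_k]$ we have $Y_k+z\le Z<0$. By symmetry and (E),
$$|\sigma'(Y_k+z)|\le2\sigma(|Z|)/|Z|=o(1/R).$$
Hence $z\sigma(Y_k+z)$ has derivative at least $\frac12-o(1)$ on $[0,f_k]$, and $f_k$ is her best acceptance. So the claim holds along the subsequence, a contradiction.

For part 2, the discounts $(R,0,\dots,0)$ give the product the value $1-O(R/v^*)$. No factor exceeds 1, so every factor at the maximizer is $1-O(R/v^*)$. Hence there is a constant $C$ such that all losses and all $|Y_k|$ in $\mathcal F$ are at most $CR$.

For $z\in[0,f_k]$ we have $z\sigma(Y_k+z)\le\max\{|Y_k|,f_k/2\}$. So accepting loses at least $CR$ once $f_k\ge2CR$, and $M_0=2C/\alpha_K$ works.

Now let the shares be equal and $M_0>2/\sqrt\alpha$. It suffices to treat $\tilde p=M_0R$, since larger fees only raise the loss from accepting. Take any subsequence along which all $\delta_k/R$ converge, and let $y_k=\lim Y_k/R$.

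By Lemma 6, $Z/R\to-\max\{\sqrt\alpha,-y_k\}<0$ for every $k$. So some $\delta_k/R$ has a positive limit. For this $k$, the limit of $-Z/R$ exceeds $-y_k$, and therefore equals $\sqrt\alpha$. It follows that $-\sqrt\alpha\le y_k\le0$ for all $k$, and
$$B_k=y_k+2\sqrt\alpha<y_k+\alpha M_0=A_k.$$
Thus no CP gains by accepting when $v^*$ is large. ∎

*Proof of Theorem 3.*

**Existence.** Fix $M\ge M_0$. Let the CPs play $\mathcal E$ when $\tilde p\le MR$ and $\mathcal F$ otherwise. Let $\hat p$ be the largest fee in $[0,MR]$ at which CP 1 accepts in $\mathcal E$. It exists because she accepts at $\tilde p=0$ and her two optimal losses are continuous in $\tilde p$. Lemma 6, with $y=(1-\alpha)P$, shows that
$$\hat p\ge PR\ \text{ for large }v^*,\quad\text{whenever }0<P\le M\text{ and }(2\alpha-1)P<2\sqrt\alpha.\tag{6}$$
In particular $\hat p\to\infty$, so Lemma 5(2) gives $Z=\hat p$ at this fee. Smaller fees give $Z\le\hat p$, and larger fees give $Z\le0$. We have therefore constructed an SPE with payoff $\Pi(\hat p)\sim\hat p$.

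**(a)** Fix $0<P<2/\sqrt\alpha$ and take $\tilde p=PR$. Suppose that, along a sequence $v^*\to\infty$, some CP refuses in some equilibrium. Since $|z_j|\le f_j$ for all $j$, we may assume that it is always CP $k$ and that $Y_k/R\to y$. Then $0<B_k\le A_k$, so
$$y+2\sqrt{\alpha_k}\le B_k\le A_k\le\alpha_kP+y.$$
This gives $P\ge2/\sqrt{\alpha_k}\ge2/\sqrt\alpha$, a contradiction.

So for large $v^*$, all CPs accept in every equilibrium at this fee, and $Z=PR$ by Lemma 5(3). ISP NN can choose this fee in any SPE, so $\underline\pi\ge\Pi(PR)\sim PR$. Letting $P$ increase to $2/\sqrt\alpha$ gives the lower bound. It also shows that $Z\to\infty$, and hence $s\to0$, uniformly over SPEs.

For equal shares, the existence argument works for every $M>2\sqrt K$ and gives $\underline\pi\le\Pi(MR)$.

**(b)** Put $P^*=2\sqrt\alpha/(2\alpha-1)$. Taking $M\ge P^*$ in (6) gives $\overline\pi\ge(P^*-o(1))R$.

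Conversely, take any sequence of SPEs with $v^*\to\infty$. By (a), $\sigma(Z)\to0$. Put $\mu=\min\{\tilde p,v^*\}$. By Lemma 1, we have $Z\le\mu$ and $Y_1^+\le(1-\alpha)\mu$, and CP 1 loses at least $\alpha\mu(1-o(1))$. By (3) and (5), refusing with $\delta=Y_1^++\sqrt\alpha R$ would lose at most
$$\delta+w_1\sigma(\sqrt\alpha R)\le(1-\alpha)\mu+(2\sqrt\alpha+o(1))R.$$
Comparing the two losses gives $Z\le\mu\le(P^*+o(1))R$.

**(c)** Lemma 1(3) gives $\overline\pi\le\Pi(v^*)\sim v^*$. For the converse, fix $\varepsilon\in(0,1)$, take $\tilde p=(1-\varepsilon)v^*$, and let all CPs accept with $z_k=f_k$. Since $\alpha\le1/2$, we have $Y_k\ge f_k$. So this is a best acceptance by Lemma 5(1), and it earns at least $\varepsilon w_k$.

A refusal with $\delta\ge f_k$ earns at most $\varepsilon w_k$. A refusal with $\xi=f_k-\delta>0$ earns at most
$$(\varepsilon w_k+\xi)\sigma(\xi)\le\frac{\varepsilon w_k}2+\sup_{0\le\xi\le v^*}\xi\sigma(\xi)=\frac{\varepsilon w_k}2+o(v^*).$$
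So the profile is an equilibrium for large $v^*$. Use it at this fee in the SPE constructed above. The fee becomes optimal, and $\overline\pi\ge\Pi((1-\varepsilon)v^*)$. Since $\varepsilon$ is arbitrary, the result follows. ∎

### D. Proof of Proposition 4

For $\theta>0$, write $s=S(\theta)$ and $\rho=-s\varphi'/\varphi^2$. Differentiating (2) gives
$$\eta=\frac{\theta\varphi+1-2s}{3s+(1-2s)\rho}.$$

**Logistic tastes.** Put $r=(1-s)/s$. Then $\theta=\ln r$, $\varphi=s(1-s)$ and $\Pi=r$. The denominator of $\eta$ equals $1+s^2/(1-s)$. The numerator is less than 2, because $\theta\varphi\le r\varphi<1$. Both tend to 1, which proves (E). Also $\sigma(Z)\sim1/Z$, so $R\sim\sqrt{v^*}$.

Let $K=1$. If $Z>0$, then the CP accepts and $Z$ maximizes $z\sigma(z)$ on $[0,\tilde p]$, so $\eta(Z)\le1$. This inequality is equivalent to $\ln r\le2+3/r+1/r^2$, which fails for $r\ge11$. Hence $\pi_{NN}<11$.

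**Normal tastes.** Here $\rho=\theta s/\varphi$. We use the bounds
$$\frac{\theta\varphi}{1+\theta^2}<s<\frac\varphi\theta\qquad(\theta>0)$$
of Gordon [14]. They give $\rho\to1$, and hence $\eta\to1$. The inequality $\eta<2$ is equivalent to
$$\theta\varphi<6s+(1-2s)(2\rho-1).$$
The left side is at most $\varphi(1)<1/4$. There are three cases.

- If $\theta\le1$, then $s>0.158$, and the right side is at least $8s-1>1/4$.
- If $1<\theta^2\le5$, then $\rho>1/2$ and $6s>\theta\varphi$.
- If $\theta^2>5$, then $2\rho-1>2/3$ and $1-2s>1/2$, so the right side exceeds $1/3$.

This proves (E). Since $Z\sim1/\varphi$ and $s\sim\varphi/\theta$, we have $\sigma(Z)\sim1/(Z\sqrt{2\ln Z})$. Hence $R\sim\sqrt{v^*}(\ln v^*)^{-1/4}$.

Finally, $z\sigma(z)\to0$, so this function has a largest maximizer $z^*$ on $[0,\infty)$. If $K=1$, every best response gives $Z\le z^*$, and therefore $\pi_{NN}\le\Pi(z^*)$. ∎
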